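# False discovery rate control for quantile correlation screening under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantile correlation screening cross-classifies each of $p$ predictors with the response in a $D\times D$ table and applies the Benjamini–Hochberg procedure to the chi-square p-values. We determine when this controls the false discovery rate with no restriction on the dependence among the predictors. For $D$ and $\log p$ up to a small power of the sample size, asymptotic control holds if and only if $D^2/\log p\to\infty$. Above this threshold, the false discovery rate can exceed its target by a fixed amount only at nominal levels in a bounded number of intervals of vanishing length. At or below it, a one-factor design violates every level up to $1/2$. The result rests on a finite-sample theorem for arbitrarily correlated chi-square tests with arbitrary noncentralities.

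**Keywords:** Quantile correlation; False discovery rate; Arbitrary dependence; Chi-square test; Phase transition.

## 1 Introduction

In genomics, finance and imaging, predictors are often both numerous and strongly dependent. Marginal screening deals with their number by examining them one at a time, through correlation (Fan and Lv, 2008), distance correlation (Li et al., 2012) or Pearson's statistic (Huang et al., 2014). The manuscript *Quantile correlation-based variable selection*, cited here as [QC], applies Pearson's statistic to quantile cells and selects predictors by the procedure of Benjamini and Hochberg (1995), abbreviated BH.

That manuscript aims at false discovery rate (FDR) control without a model for the predictors, and closes by asking how to choose the number of cells. Its Corollary 1, however, concerns the estimated FDR, and the variance bound in its proof omits the covariances between different tests. The actual FDR under dependence is therefore left undetermined.

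General theory does not settle the matter. BH is valid under positive regression dependence, and under arbitrary dependence after its level is divided by about $\log p$ (Benjamini and Yekutieli, 2001). Asymptotic results for the uncorrected procedure assume weak or sparse dependence (Storey et al., 2004; Cai and Liu, 2016), as does the closest work on quantile tables (Xie and Li, 2018). Fithian and Lei (2022) modify the procedure using knowledge of the dependence.

Validity under arbitrary correlation was long conjectured for two-sided Gaussian tests, that is, chi-square tests with one degree of freedom. Dobriban (2026) disproved the conjecture. Lei (2026) showed that the FDR at level $\alpha$ can be of order $\alpha\sqrt{\log(1/\alpha)}$, and Wei (2026) gave an upper bound of order $\alpha\log(1/\alpha)$.

In this paper we show that validity returns, with no inflation factor, once the degrees of freedom $m$ are large compared with $\log p$, and that this threshold is exact. No condition is placed on the correlations or on the number of signals. The choice $D\asymp\log n$ with polynomial $p$, recommended in [QC], lies on the valid side.

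For fixed $p$ and $m\to\infty$ the explanation is simple: the statistics become jointly normal with nonnegative correlations. That reasoning cannot reach the threshold, since even the marginal normal approximation at tail probability $1/p$ needs $m\gg(\log p)^3$. Our argument uses convex geometry instead.

Section 2 describes the procedure and the main idea. Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodologies and main results

### 2.1 The test statistics

We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$, where $p\ge2$. Let $\mathbb H_0=\{k:X_k\perp\!\!\!\perp Y\}$ and $\pi_0=|\mathbb H_0|/p$. Divide the range of each variable into $D\ge2$ cells, and let $T_{k,st}$ count the observations with $X_k$ in cell $s$ and $Y$ in cell $t$. Put

$$\tau_k=\sum_{s,t}\frac{(T_{k,st}-E_{k,st})^2}{E_{k,st}},\qquad m=(D-1)^2,\qquad P_k=\Pr(\chi^2_m\ge x)\big|_{x=\tau_k}.$$

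We treat two constructions.

* **Fixed cells.** The cells are nonrandom, and $E_{k,st}$ is the product of the observed margins divided by $n$, with the convention $0/0=0$ in $\tau_k$.
* **Sample quantile cells.** The first $s$ cells of each variable hold its $\lfloor ns/D\rfloor$ smallest observations, and $E_{k,st}=n/D^2$. This is the statistic of [QC] on an equally spaced grid.

Let $p_{k,st}$ be the population cell probabilities, with margins $a_{k,s}$ and $b_t$. In the second construction they refer to the population quantile cells. Define

$$\mu_k=\left(\sqrt n\,\frac{p_{k,st}-a_{k,s}b_t}{\sqrt{a_{k,s}b_t}}\right)_{s,t}.$$

With $|\cdot|$ the Euclidean norm, $|\mu_k|^2$ is the noncentrality of $\tau_k$.

### 2.2 Selection with false discovery rate control

At level $\alpha$, BH rejects the $R=\max\{j:P_{(j)}\le\alpha j/p\}$ hypotheses with the smallest p-values, and none if there is no such $j$. The false discovery proportion (FDP) is the number of rejections in $\mathbb H_0$ divided by $\max(R,1)$. Its expectation is $\mathrm{FDR}(\alpha)$.

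The core of the problem is the following **Gaussian model**. The vectors $G_1,\dots,G_p\in\mathbb R^m$ are jointly Gaussian, with $G_k\sim N(\mu_k,I_m)$ and $\mu_k=0$ for $k\in\mathbb H_0$. The statistics are $\tau_k=|G_k|^2$. All cross-covariances and all other means are arbitrary.

*Remark 1.* Classical proofs of FDR control require that making a null statistic more extreme tends to increase the number of rejections. Here this fails, because stretching one null vector can decrease other statistics. We stretch it from a different center, the barycenter of the region where BH has not yet stopped. Convexity then bounds the total loss of rejections over all thresholds. Moving the center costs little, because a high-dimensional sphere is only slightly distorted.

## 3 Theoretical properties

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and

$$L=\log(pm),\qquad \eta=(L/m)^{1/8}.$$

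**THEOREM 1.** *In the Gaussian model, for every $\varepsilon\in[C\eta,1/2]$,*

$$\mathrm{FDR}(\alpha)\le\pi_0\alpha+C\varepsilon \tag{3.1}$$

*for all $\alpha\in[\varepsilon,1/2]$ outside a union of at most $C\varepsilon^{-3}$ intervals, each of length at most $C\eta$.*

The intervals may depend on the distribution. The bounds on their number and length do not.

For contingency tables we use the following conditions.

**(A1)** The cells are fixed, and all $a_{k,s}$ and $b_t$ lie in $[1/(2D),2/D]$. In this case set $\varrho=1/4$.

**(A1\*)** The cells are sample quantile cells and the marginal distributions are continuous. For a constant $\varrho\in(0,1/4]$, each $k$ satisfies at least one of the following: $|\mu_k|\ge n^\varrho$, or $\mathcal C_k(u,v)-uv$ is $n^{-\varrho}$-Lipschitz, where $\mathcal C_k$ is the copula of $(X_k,Y)$.

**(A2)** $\max(D^2,\log p)\le n^{c_0}$ and $n\ge n_0$, where $c_0>0$ is small and $n_0$ is large, both depending only on $\varrho$.

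None of these conditions concerns the dependence between predictors. Condition (A1) does not restrict the signals either. Condition (A1\*) allows null predictors, strong signals and local alternatives. It follows from the minimum signal condition (C4) of [QC], which gives $|\mu_k|\ge n^{1/4}$ for every active predictor when $n$ is large.

**THEOREM 2.** *Suppose (A2) and either (A1) or (A1\*) hold. Then the conclusion of Theorem 1 holds for the table statistics.*

**COROLLARY 1.** *Consider any sequence of distributions as in Theorem 2, with $n\to\infty$ and $D^2/\log p\to\infty$.*

1. *We have $\int_0^{1/2}\{\mathrm{FDR}(\alpha)-\pi_0\alpha\}_+\,d\alpha\to0$. Moreover, every subsequence has a further subsequence along which*
$$\limsup\,\{\mathrm{FDR}(\alpha)-\pi_0\alpha\}\le0 \tag{3.2}$$
*for all but countably many $\alpha\in(0,1/2)$.*
2. *If BH is run at level $\alpha-\sqrt\eta\,\xi$, with $\xi$ independent and uniform on $(0,1)$, then (3.2) holds along the whole sequence for every $\alpha\in(0,1/2)$.*
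3. *If $|\mu_k|\ge n^\varrho$ for all $k\notin\mathbb H_0$, then (3.2) holds along the whole sequence for every $\alpha\in(0,1/2)$, without randomization.*

Part 3 is the guarantee sought in [QC], for its own statistic, signal condition and recommended $D$.

*Remark 2.* Condition (A1\*) can be avoided by computing the cut points from a pilot sample of size $\lceil\sqrt n\rceil$. By the Dvoretzky–Kiefer–Wolfowitz inequality, (A1) then holds conditionally on the pilot with probability tending to one. The integral statement in part 1, and part 2, therefore hold for every joint distribution with continuous margins.

The next theorem shows that the threshold cannot be lowered.

**THEOREM 3.** *For every $K>0$ there is $c_K>0$ with the following property. Suppose $n,p\to\infty$, $D^2\le K\log p$, and (A2) holds with $\varrho=1/4$. Then there are distributions satisfying (A1\*), with $\pi_0\to1$, such that*

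$$\liminf\mathrm{FDR}(\alpha)\ge(1+c_K)\alpha\qquad\text{for every }\alpha\in(0,1/2].$$

*The same bound holds when the cells are fixed at the population quantiles.*

One distribution violates all these levels at once, so randomizing the level does not help.

## 4 Concluding remarks

The number of cells governs the validity of quantile correlation screening as well as its power. For protection against arbitrary dependence, $D$ must grow faster than $\sqrt{\log p}$, and any faster rate within (A2) suffices.

Two limitations remain. When weak signals are present, we have bounded the set of exceptional levels but have not shown that it is empty. Also, the exponents $1/8$ and $c_0$ are not optimized, so the results locate the threshold without giving useful numerical bounds for small tables.

## Appendix

Let $\psi(r)=-\log\Pr(\chi_m^2\ge r^2)$, with inverse function $r(\cdot)$, and put $u_k=-\log P_k=\psi(\sqrt{\tau_k})$. Define

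$$N(w)=\#\{k:u_k\ge w\},\qquad V(w)=\#\{k\in\mathbb H_0:u_k\ge w\},$$
$$A_w=e^wN(w)/p,\qquad M_w=e^wV(w)/p.$$

For $\lambda=1/\alpha\ge2$, BH rejects $\{k:u_k\ge v\}$, where $v=\min\{w\ge0:A_w\ge\lambda\}$. If there is no such $w$, it rejects nothing. Otherwise $A_v=\lambda$, and

$$\log\lambda\le v\le\log(\lambda p),\qquad \mathrm{FDP}=\alpha M_v. \tag{A.1}$$

Since the counts are nonincreasing,

$$A_{w+y}\le e^yA_w,\qquad M_{w+y}\le e^yM_w\qquad(y\ge0). \tag{A.2}$$

**LEMMA 1.** *The function $\psi$ is increasing and convex, and $\sqrt{1+\psi}$ is $C$-Lipschitz. Moreover, $|r(1/2)-\sqrt m|\le C$, and $r'(u)\le C/\sqrt u$ for $u\ge1/2$.*

*Proof.* The chi density $f(r)\propto r^{m-1}e^{-r^2/2}$ is log-concave. Hence so is its survival function $S=e^{-\psi}$, and $\psi$ is convex.

Put $y=(r-\sqrt{m-1})_+$. Since $(\log f)'(r)\ge-2y$, we have $f(r+t)\ge f(r)e^{-2t(y+t)}$ for $t\ge0$. Integrating over $t\le1/(1+y)$ gives $\psi'=f/S\le e^2(1+y)$. Gaussian concentration gives $y\le1+\sqrt{2\psi}$, which proves the Lipschitz claim. It also gives the bound on $r(1/2)$.

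Finally, the Gaussian isoperimetric inequality gives $f\ge\phi(\Phi^{-1}(S))\ge cS\sqrt{\log(1/S)}$ for $S\le e^{-1/2}$. Thus $\psi'\ge c\sqrt\psi$ when $\psi\ge1/2$. ∎

Let $\sigma_r$ be the uniform probability measure on the centered sphere of radius $r$ in $\mathbb R^m$.

**LEMMA 2.** *Let $m\ge3$ and $2|b|\le r<R$. Let $x\sim\sigma_R$, and let $x'$ be the point where the segment $[b,x]$ meets the sphere of radius $r$. Then $|x-x'|\le2(R-r)$. If $\Psi:\mathbb R^m\to[0,1]$ vanishes outside a set $\mathcal K$, then*

$$\sigma_R(\Psi)-\sigma_r(\Psi)\le E\{\Psi(x)-\Psi(x')\}_+ +C\sqrt{m\,\sigma_R(\mathcal K)}\,\frac{|b|(R-r)}{r^2}.$$

*Proof.* Between $x'$ and $x$ the norm increases at rate at least $(1-|b|^2/r^2)^{1/2}\ge1/2$. This proves the first claim. For the second, assume $b\ne0$, as the case $b=0$ is immediate.

Take a uniform point $z$ on a sphere of radius $|b|/\beta$, where $\beta\le1/2$. Let $\varphi$ and $\omega$ be the angles that $z$ and $z-b$ make with $b$. By the law of sines,

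$$\varphi=\omega-\arcsin(\beta\sin\omega),\qquad \sin\omega\le2\sin\varphi.$$

Hence $\omega$ has density $q_\beta=c_m(\sin\varphi)^{m-2}\partial_\omega\varphi$, where $c_m$ is a normalizing constant. Direct differentiation gives $\partial_\omega\varphi\ge1/2$, $|\partial_\beta\partial_\omega\varphi|\le C$ and $|\partial_\beta\varphi|\le C\sin\omega$. Therefore

$$|\partial_\beta\log q_\beta|\le C(1+m|\cos\varphi|).$$

Since $E\cos^2\varphi=1/m$, it follows that $\|\sqrt{q_\beta}-\sqrt{q_{\beta'}}\|_2\le C\sqrt m\,|\beta-\beta'|$.

The remaining angular coordinates are uniform and are shared by $x$ and $x'$. So $\sigma_r(\Psi)=E\{\Psi(x')Q\}$, where $Q=q_{|b|/r}(\omega)/q_{|b|/R}(\omega)$. Now use

$$\Psi(x)-\Psi(x')Q\le\{\Psi(x)-\Psi(x')\}_+ +2\Psi(x)\,|1-\sqrt Q|$$

and the Cauchy–Schwarz inequality. ∎

Assume, until the proof of Corollary 1 and except in Lemma 4, that $\eta$ is smaller than a suitable absolute constant. Then $m$ is large. Set $g_j=1/2+j\eta$, and let $J$ be the least index with $g_J\ge1+\log(p/\eta)$. Thus $g_J\le CL$ and $J\le CL/\eta$. Define

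$$\bar A_j=\frac1\eta\int_{g_j}^{g_{j+1}}A_w\,dw,\qquad \bar M_j=\frac1\eta\int_{g_j}^{g_{j+1}}M_w\,dw,\qquad A_j^*=\max_{i\le j}\bar A_i.$$

Under independence, $M_w$ is the martingale used by Storey et al. (2004). The next lemma is the main step. It shows that, under any dependence, $\bar M_j$ approximately satisfies the demimartingale inequality of Newman and Wright (1982).

**LEMMA 3.** *In the Gaussian model, let $\Psi_j=F_j(\bar A_0,\dots,\bar A_j,\bar M_0,\dots,\bar M_j)$. Suppose that each $F_j$ takes values in $[0,1]$, is nonincreasing in each argument, is $\eta^{-1}$-Lipschitz for the maximum norm, and vanishes when $A_j^*\ge1/\eta$. Then*

$$\sum_{j<J}E\{(\bar M_{j+1}-\bar M_j)\Psi_j\}\le C\eta.$$

*Proof.* **Step 1: reduction to spheres.** Fix one null vector $x\sim N(0,I_m)$ and condition on the residuals of all the $G_k$ after regression on $x$. Then $G_k=B_kx+d_k$ with $\|B_k\|_{\rm op}\le1$. The function $f_k(x)=|B_kx+d_k|$ is convex and 1-Lipschitz, and $u_k=\psi\circ f_k$ is convex.

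The variable $\psi(|x|)$ is standard exponential and independent of $x/|x|$. By lack of memory, this null contributes $p^{-1}E_y\sigma_{r(g_j+y)}(\Psi)$ to $E(\bar M_j\Psi)$. Here $y$ is the sum of independent uniform$(0,\eta)$ and standard exponential variables.

Values $y>L$ contribute at most $CJe^{-L}\le C\eta$ to the sum over $j$. It therefore suffices to prove, for fixed $y\le L$,

$$\sum_{j<J}\{\sigma_{j+1}(\Psi_j)-\sigma_j(\Psi_j)\}\le C\eta, \tag{A.3}$$

where $r_j=r(g_j+y)$ and $\sigma_j=\sigma_{r_j}$. Write $\Delta_j=r_{j+1}-r_j$. By Lemma 1,

$$\tfrac12\sqrt m\le r_j\le2\sqrt m,\qquad \Delta_j\le\frac{C\eta}{\sqrt{g_j}},\qquad \sum_{j<J}\frac{\Delta_j}{\sqrt m}\le C\sqrt{\frac Lm}=C\eta^4. \tag{A.4}$$

Under each $\sigma_j$, a unit linear functional is sub-Gaussian with an absolute constant and has density at most $C$.

**Step 2: choice of centers.** Let $\mathcal K_j=\{x:A_j^*(x)<1/\eta\}$. By (A.2), and because $A_w\le e^w$,

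$$N_x(w)\le2pe^{-w}/\eta\qquad(x\in\mathcal K_j,\ 0\le w\le g_{j+1}). \tag{A.5}$$

Indices with $\sigma_{j+1}(\mathcal K_j)\le m^{-2}$ contribute at most $J/m^2\le C\eta$ to (A.3). Group the others as

$$I_\kappa=\{j:\kappa/2<\sigma_{j+1}(\mathcal K_j)\le\kappa\},\qquad \kappa\in\{1,\tfrac12,\tfrac14,\dots\},\quad\kappa>m^{-2}.$$

Fix a nonempty group, and put $j^*=\max I_\kappa$, $g^*=g_{j^*+1}$ and $\ell=\log(2/\kappa)$. Let $\nu$ be $\sigma_{j^*+1}$ conditioned on $\mathcal K_{j^*}$, and let $b$ be its barycenter.

For a unit vector $e$, sub-Gaussianity and Jensen's inequality give $E_\nu(e\cdot x)^2\le C\ell$. Hence $|b|\le C\sqrt\ell\le\sqrt m/4$. The centered variable $\zeta=e\cdot(x-b)$ has density at most $C/\kappa$ under $\nu$, so $E_\nu\zeta_+=E_\nu|\zeta|/2\ge c\kappa$. Consequently

$$\nu(\zeta\ge0)\ge(E_\nu\zeta_+)^2/E_\nu\zeta^2\ge c\kappa^3.$$

This is an analogue of the barycenter inequality of Grünbaum (1960).

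Let $n_k$ be a subgradient of $f_k$ at $b$, so that $|n_k|\le1$. We have $u_k(x)\ge u_k(b)$ whenever $n_k\cdot(x-b)\ge0$. Thus $c\kappa^3N_b(w)\le E_\nu N_x(w)$, and (A.5) yields

$$N_b(w)\le C\kappa^{-3}pe^{-w}/\eta\qquad(0\le w\le g^*). \tag{A.6}$$

**Step 3: two bounds along a ray.** For $j\in I_\kappa$, take $x\sim\sigma_{j+1}$ and let $x'$ be its projection toward $b$ onto the sphere of radius $r_j$. Then $x'=(1-t)x+tb$ with $t\le8\Delta_j/\sqrt m$. Convexity gives

$$u_k(x')-u_k(x)\le t\{u_k(b)-u_k(x)\}. \tag{A.7}$$

By a union bound, with probability at least $1-m^{-2}$,

$$n_k\cdot\frac{x-b}{|x-b|}\ge-C\sqrt{L/m}=-C\eta^4\qquad\text{for all }k.$$

Call such an $x$ good. The slope of $f_k$ anywhere on the ray from $b$ through $x$ is at least the left side. So for good $x$ we have $f_k(x')\le f_k(x)+C\eta^4\Delta_j$. Lemma 1 and (A.4) then give

$$u_k(x')-u_k(x)\le C\eta^5\qquad\text{whenever }u_k(x)\le g_{j+1}. \tag{A.8}$$

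**Step 4: change in the counts.** Let $x\in\mathcal K_j$ be good and let $i\le j$. Let $\mathcal U$ be the set of $k$ for which the interval $(u_k(x),u_k(x')]$ meets $[g_i,g_{i+1}]$. Both $\bar A_i(x')-\bar A_i(x)$ and $\bar M_i(x')-\bar M_i(x)$ are at most

$$\frac{e^{g_{i+1}}}{\eta p}\sum_{k\in\mathcal U}\{u_k(x')-u_k(x)\}. \tag{A.9}$$

By (A.8), every $k\in\mathcal U$ has $u_k(x)\ge g_i-1/2$. Hence $|\mathcal U|\le Cpe^{-g_i}/\eta$ by (A.5).

For the indices with $u_k(b)\le g^*$, use (A.7) and (A.6). Their contribution to the sum in (A.9) is at most

$$t\int_{g_i-1/2}^{g^*}\min\{|\mathcal U|,N_b(w)\}\,dw\le Ct\ell\,pe^{-g_i}/\eta.$$

There are at most $\min\{|\mathcal U|,N_b(g^*)\}$ other indices, and (A.8) applies to each. Since $F_j$ is nonincreasing and $\eta^{-1}$-Lipschitz,

$$\Psi_j(x)-\Psi_j(x')\le C\eta^{-3}\left\{\frac{\ell\Delta_j}{\sqrt m}+\eta^5\min(1,\kappa^{-3}e^{g_j-g^*})\right\}. \tag{A.10}$$

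**Step 5: summation.** The minima in (A.10) sum to at most $C\ell/\eta$ over $j\le j^*$. By (A.4), the right sides of (A.10) therefore sum to at most $C\eta\ell$.

The left side of (A.10) can be positive only on $\mathcal K_j$, which has probability at most $\kappa$. Lemma 2 now gives

$$\sum_{j\in I_\kappa}\{\sigma_{j+1}(\Psi_j)-\sigma_j(\Psi_j)\}\le C\eta\kappa\ell+C\eta^4\sqrt{\kappa\ell}+|I_\kappa|m^{-2}.$$

Summing over the dyadic values of $\kappa$ proves (A.3). ∎

Call two systems of p-values, with counts $(N,V)$ and $(N',V')$, *$\delta$-close* if

$$N'(w+\delta)\le e^\delta N(w),\qquad N(w+\delta)\le e^\delta N'(w)$$

for $0\le w\le\log(pn)$, and the same holds for $V$ and $V'$.

The next lemma uses Lindeberg's method with smoothed functionals, in the manner of Chatterjee (2006) and Chernozhukov et al. (2013).

**LEMMA 4.** *Under the conditions of Theorem 2, put $\delta=n^{-c_0}$. The table p-values can be coupled with a Gaussian model having the same $\mu_k$ and $\mathbb H_0$, so that the two systems are $\delta$-close with probability at least $1-\delta$.*

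*Proof.* Write $x\lesssim y$ for $|x|\le n^{Cc_0}y$. We choose $c_0$ small at the end.

**Linearization.** Let $I_{kis}$ and $J_{it}$ be the indicators that observation $i$ lies in the respective population cells. Put

$$z_{ki}=\left(\frac{(I_{kis}-a_{k,s})(J_{it}-b_t)}{\sqrt{a_{k,s}b_t}}\right)_{s,t},\qquad W_k=n^{-1/2}\sum_i z_{ki}.$$

These vectors lie in an $m$-dimensional subspace, which we identify with $\mathbb R^m$. We have $|z_{ki}|\le2D$ and $EW_k=\mu_k$. Under the product of the margins, $z_{ki}$ has covariance $I_m$.

The bounds below hold for all $k$ simultaneously, with probability at least $1-C/n$. Hoeffding's inequality gives $|W_k-\mu_k|\lesssim1$. Under (A1), the observed marginal proportions are within $\lesssim n^{-1/2}$ of their means, so

$$\sqrt{\tau_k}-|W_k|\lesssim n^{-1/2}(1+|\mu_k|).$$

Under (A1\*), transform the margins to uniform and let $\hat F_k$ be the empirical distribution function of $(X_k,Y)$. Put

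$$\hat\Gamma_k(u,v)=\hat F_k(u,v)-\hat F_k(u,1)\hat F_k(1,v),\qquad \Gamma_k(u,v)=\mathcal C_k(u,v)-uv.$$

Up to errors $\lesssim1/n$, the double differences of $\hat\Gamma_k$ equal $W_{k,st}/(D\sqrt n)$ on the population grid and $T_{k,st}/n-D^{-2}$ on the sample grid. The two grids differ by $\lesssim n^{-1/2}$.

The corresponding increments of $\hat\Gamma_k-\Gamma_k$ are $\lesssim n^{-3/4}$. To see this, apply Bernstein's inequality to rectangles of width $\lesssim n^{-1/2}$ with corners in $n^{-1}\mathbb Z^2$, and extend by monotonicity. Every $\Gamma_k$ is 1-Lipschitz in each argument, so $\sqrt{\tau_k}-|W_k|\lesssim1$ always. The bound improves to $\lesssim n^{-\varrho}$ when $\Gamma_k$ is $n^{-\varrho}$-Lipschitz.

Call $k$ strong if $|\mu_k|\ge n^\varrho$. Under either condition, strong indices have $\sqrt{\tau_k}\ge n^\varrho/2$. The others satisfy

$$\sqrt{\tau_k}-|W_k|\lesssim n^{-\varrho},\qquad \|\mathrm{Cov}(z_{ki})-I_m\|\lesssim n^{-1/4},$$

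the latter because $\sum_{s,t}|p_{k,st}-a_{k,s}b_t|\le|\mu_k|/\sqrt n$. For these indices set $h_{ki}=\mathrm{Cov}(z_{ki})^{-1/2}(z_{ki}-Ez_{ki})$. For strong indices let the $h_{ki}$ be independent vectors of random signs.

Put $\tilde G_k=\mu_k+n^{-1/2}\sum_ih_{ki}$ and $\delta_1=\delta/10$. For strong $k$, also $|\tilde G_k|\ge n^\varrho/2$. By Lemma 1, the numbers $\psi(\sqrt{\tau_k})$ and $\psi(|\tilde G_k|)$, both truncated at $2\log(pn)$, differ by at most $\delta_1$.

**Gaussian replacement.** Let $G$ be Gaussian with the mean and covariance of $\tilde G$. On the grid $w_j=j\delta_1\le2\log(pn)$, let $\chi_j(G_k)$ be a logistic function of $(1+|G_k|^2)^{1/2}$ such that

$$\chi_j\le\delta_1/p\ \text{ if }u_k\le w_j,\qquad \chi_j\ge1-\delta_1/p\ \text{ if }u_k\ge w_{j+1}.$$

By Lemma 1, a slope $\lesssim1$ suffices. The smoothed count $\hat N_j=\delta_1+\sum_k\chi_j(G_k)$ satisfies

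$$N(w_{j+1})\le\hat N_j\le N(w_j)+2\delta_1. \tag{A.11}$$

Define $\hat V_j$ in the same way, and let $\Xi=(\log\hat N_j,\log\hat V_j)_j$. Its dimension is $\lesssim1$.

The first three derivatives of the logistic function are bounded in absolute value by the function itself. Hence, for $q\le3$, the $q$th derivative of $\Xi$ in a direction $(h_k)_k$ is $\lesssim\max_k|h_k|^q$.

Given a closed set $\mathcal E$, let $\mathcal E^{\delta_1}$ be its closed $\delta_1$-neighborhood in the maximum norm. Mollification gives a function between the indicators of $\mathcal E$ and $\mathcal E^{\delta_1}$ whose first three derivatives are $\lesssim1$. Compose it with $\Xi$, and replace the $n$ summands of $\tilde G$ by Gaussian ones, one at a time. The first two moments match, and each Taylor remainder has expectation $\lesssim n^{-3/2}$. Therefore

$$\Pr\{\Xi(\tilde G)\in\mathcal E\}\le\Pr\{\Xi(G)\in\mathcal E^{\delta_1}\}+\delta_1.$$

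By the theorem of Strassen (1965), this inequality for all closed $\mathcal E$ yields a coupling with $\|\Xi(\tilde G)-\Xi(G)\|_\infty\le\delta_1$ outside an event of probability $\delta_1$. The coupling extends to the underlying variables through their conditional distributions.

Since counts are integers, (A.11) then gives $\tilde N(w_{j+1})\le e^{3\delta_1}N(w_j)$. The same holds with the two systems exchanged, and for $V$. Together with the linearization, this proves the lemma. ∎

**Proof of Theorems 1 and 2.** Unprimed quantities refer to the Gaussian model. Primed quantities refer to the p-values on which BH is run. For Theorem 1 the two systems coincide. For Theorem 2 they are $\eta$-close with probability at least $1-\eta$, by Lemma 4 and $\eta\ge n^{-c_0}$.

Put $\Lambda=2/\varepsilon$. As $\varepsilon\ge C\eta$, we may assume $\Lambda+1\le1/\eta$. Let $T_\theta=J\wedge\min\{j:A_j^*\ge\theta\}$.

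**Step 1: optional stopping.** For $2\le\lambda\le1/\varepsilon$, let $\Theta_\lambda=[\lambda e^{-5\eta},\lambda e^{-5\eta}+\eta]$, which lies in $(0,\lambda e^{-4\eta}]$. Apply Lemma 3 with $\Psi_j=\eta^{-1}\int_{\Theta_\lambda}1\{A_j^*<\theta\}\,d\theta$. Since $E\bar M_0=\pi_0$,

$$\frac1\eta\int_{\Theta_\lambda}E\bar M_{T_\theta}\,d\theta\le\pi_0+C\eta. \tag{A.12}$$

**Step 2: the null process has few oscillations.** We prove a Lipschitz version of the upcrossing inequality, using the play operator of Krasnosel'skii and Pokrovskii (1989). Set

$$U_0=\bar M_0,\qquad U_j=\mathrm{median}(\bar M_j-\varepsilon,\ U_{j-1},\ \bar M_j+\varepsilon).$$

Then $U_j$ is a nondecreasing, 1-Lipschitz function of $(\bar M_0,\dots,\bar M_j)$. Also $|U_j-\bar M_j|\le\varepsilon$ and $0\le U_j\le\max_{i\le j}\bar M_i\le A_j^*$. Lemma 3 with

$$\Psi_j=\left(1-\frac{U_j}{2\Lambda}\right)_+\int_\Lambda^{\Lambda+1}1\{A_j^*<\theta\}\,d\theta$$

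gives

$$\int_\Lambda^{\Lambda+1}E\sum_{j<T_\theta}(2\Lambda-U_j)(\bar M_{j+1}-\bar M_j)\,d\theta\le C\Lambda\eta. \tag{A.13}$$

Let $\Pi_j=(2\Lambda-U_j)\bar M_j+U_j^2/2$ and $d_j=U_j-U_{j-1}$. The definition of $U_j$ gives $(\bar M_j-U_j)d_j=\varepsilon|d_j|$. Hence

$$\Pi_{j+1}-\Pi_j=(2\Lambda-U_j)(\bar M_{j+1}-\bar M_j)-\varepsilon|d_{j+1}|-d_{j+1}^2/2.$$

We have $\Pi_0\le5\Lambda$. For $\theta\in[\Lambda,\Lambda+1]$, (A.2) gives $\bar M_j\le e^\eta(\Lambda+1)\le2\Lambda$ for all $j\le T_\theta$, so $\Pi_{T_\theta}\ge0$. Summing the identity and using (A.13), we find that the measure

$$\Omega(B)=E\sum_{i=1}^J|d_i|\,1\{A_i^*<\Lambda,\ A_i^*\in B\}$$

has total mass at most $C\Lambda/\varepsilon\le C\varepsilon^{-2}$.

**Step 3: the BH threshold.** Let $\alpha=1/\lambda\in[\varepsilon,1/2]$. Suppose the two systems coincide or are $\eta$-close, and that the BH threshold $v'$ is finite. By (A.1), there is $0\le j<J$ with $v'-\eta\in[g_{j+1},g_{j+2})$. Closeness and (A.2) give

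$$M'_{v'}\le e^{4\eta}\bar M_j,\qquad \bar A_j\ge e^{-4\eta}\lambda.$$

For $1/2\le w\le g_{j+1}$ we also have $A_w\le e^{2\eta}A'_{w-\eta}<e^{2\eta}\lambda<\Lambda$.

Thus, for every $\theta\in\Theta_\lambda$, we have $T_\theta\le j$, and $A_i^*$ lies in $B_\lambda=[\lambda e^{-5\eta},\lambda e^{2\eta}]$ for $T_\theta\le i\le j$. Therefore

$$\bar M_j\le\bar M_{T_\theta}+2\varepsilon+\sum_{i=1}^J|d_i|\,1\{A_i^*<\Lambda,\ A_i^*\in B_\lambda\}.$$

Average over $\theta$, take expectations, and use (A.1) and (A.12):

$$\mathrm{FDR}(\alpha)\le\eta+e^{4\eta}\alpha\{\pi_0+C\eta+2\varepsilon+\Omega(B_\lambda)\}.$$

This proves (3.1) unless $\Omega(B_\lambda)>\varepsilon$. Among such $\lambda$, choose a maximal set whose logarithms are $8\eta$-separated. The corresponding intervals $B_\lambda$ are disjoint, so the set has at most $C\varepsilon^{-3}$ elements. Every exceptional $\lambda$ is within a factor $e^{8\eta}$ of one of them. ∎

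**Proof of Corollary 1.** Here $\eta\to0$. For fixed $\varepsilon$, the integral in part 1 is at most $C\varepsilon+C\varepsilon^{-3}\eta$. The excess FDR in part 2 is at most $C\varepsilon+C\varepsilon^{-3}\sqrt\eta$. Let $n\to\infty$ and then $\varepsilon\to0$.

For the countability statement, take $\varepsilon=1/2,1/3,\dots$ and pass to a diagonal subsequence along which the centers of the exceptional intervals converge. There are countably many limits, and (3.2) holds at every other level.

In part 3, with probability tending to one all active predictors are rejected at level $\alpha$, because $\sqrt{\tau_k}\ge n^\varrho/2$ for each of them. On this event the FDP is nondecreasing in the level from $\alpha$ onward. For fixed $\varepsilon$, choose nonexceptional levels $\alpha_n\ge\alpha$ with $\alpha_n\to\alpha$. Then

$$\mathrm{FDR}(\alpha)\le\mathrm{FDR}(\alpha_n)+o(1)\le\pi_0\alpha+C\varepsilon+o(1).\qquad∎$$

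**Proof of Theorem 3.** As in Dobriban (2026) and Lei (2026), a common factor moves both the null tails and the BH threshold. We show that this mechanism persists up to $m\asymp\log p$ and can be realized by tables.

Put $w_1=\frac13\log p$, $w_2=\frac23\log p$ and $r_i=r(w_i)$. By Lemma 1, for large $p$,

$$r_1^2-m\ge c\log p,\qquad r_2-r_1\ge c\sqrt{\log p},\qquad r_2^2\le C(1+K)\log p. \tag{A.14}$$

Fix a small $\gamma>0$ depending only on $K$, and put $\rho^2=\gamma m/r_2^2\le\gamma$. Define $\mu>0$ and $\varsigma$ by

$$\varsigma^2=4\mu^2+2m,\qquad \mu^2+m-\varsigma=r_1^2.$$

Then $\mu^2\asymp\varsigma^2\asymp\log p$, with constants depending on $K$.

**Step 1: the design.** Let $Y$ be uniform on $(0,1)$, let $\xi$ be an independent random sign, and put $g=1\{Y\le1/D\}$. Let $f$ equal $1$ on the first $\lfloor D/2\rfloor$ cells of $(0,1)$, $-1$ on the next $\lfloor D/2\rfloor$ cells, and $0$ elsewhere. Put $\beta^2=(1-1/D)\int f^2$, which lies in $[4/9,1]$.

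Given $(Y,\xi)$, generate the null predictors and one further variable $X_*$ independently on $(0,1)$. Their respective densities are

$$1+(\rho/\beta)\xi gf(x)\qquad\text{and}\qquad 1+\tfrac12\xi gf(x)+\frac{\mu\sqrt D}{\beta\sqrt n}(g-1/D)f(x).$$

The active predictors are $\lceil p^{2/3}\rceil$ identical copies of $X_*$ and $\lceil p^{1/3}\rceil$ identical copies of $Y$. All margins are uniform. Each null predictor is independent of $Y$, the copula density of $(X_*,Y)$ is within $o(n^{-1/4})$ of $1$, and the copies of $Y$ are strong. Thus (A1\*) holds.

Let $e$ be the unit table proportional to $(f_s\{1(t=1)-1/D\})_{s,t}$, where $f_s$ is the value of $f$ on cell $s$. For a null predictor, $E(z_{k1}\mid Y,\xi)=\rho\sqrt D\,\xi g\,e$. For $X_*$, the same formula holds with $\beta/2$ in place of $\rho$, plus a function of $Y$ with mean $\mu e/\sqrt n$.

It follows that the Gaussian model constructed in Lemma 4 has the form

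$$G_k=\rho Ze+\epsilon_k\quad(k\in\mathbb H_0),\qquad G_*=\mu e+Zd+\epsilon_*,\qquad d=(\beta/2)e+o(1).$$

Here $Z\sim N(0,1)$, and the centered Gaussian residuals are independent of each other and of $Z$.

**Step 2: the null counts.** Let $\mathcal M(w,z)=e^w\Pr(u_k\ge w\mid Z=z)$ for a null $k$. This is the density ratio, relative to $N(0,1)$, of the law of $Z$ given $u_k\ge w$. That law is the law of

$$H_w+\sqrt{1-\rho^2}\,Z',\qquad H_w=\rho\,r(w+E)\,\theta_1.$$

Here $Z'$ is standard normal, $E$ is standard exponential, $\theta_1$ is a coordinate of a uniform unit vector, and the three are independent.

Comparing normal densities gives $\mathcal M(w,z)\le(1-\gamma)^{-1/2}Ee^{zH_w}$. We have $Ee^{a\theta_1}\le e^{a^2/(2m)}$. By concavity, $r(w+E)\le\frac32r_2+r(E)$ for $w\le\log p$, and $r(E)^2\sim\chi^2_m$. Hence, for small $\gamma$,

$$\mathcal M(w,z)\le(1-\gamma)^{-1/2}e^{C\gamma z^2}\le3/2\qquad(w\le\log p,\ |z|\le z_0:=\gamma^{-1/4}). \tag{A.15}$$

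The same bounds give $EH_w^4\le C\gamma^2$ and $EH_w^8\le C$. By Markov's inequality, the laws above put mass at most $C\gamma^2$ outside $[-z_0,z_0]$.

Since $r'\le C$ on $[1/2,\infty)$ and $r_2\to\infty$, we have $EH_{w_i}^2=\gamma r_i^2/r_2^2+o(1)$. For the same reason, a bounded shift of $w\ge1/2$ changes $\mathcal M(w,z)$ by $o(1)$, uniformly for $|z|\le z_0$.

Given $Z\in[-z_0,z_0]$, the variance of $M_w$ is at most $Ce^w/p$. Chebyshev's inequality on a grid of spacing $1/\log p$, followed by (A.2), gives

$$M_w=\mathcal M(w,Z)+o_P(1)\qquad\text{uniformly for }1/2\le w\le0.9\log p. \tag{A.16}$$

**Step 3: the threshold.** Write $|G_*|^2=r_1^2+\varsigma(1+\zeta)$. With $G^\circ=G_*-\mu e$,

$$\zeta=(2\mu\,e\cdot G^\circ+|G^\circ|^2-m)/\varsigma.$$

The quadratic part is negligible if $m$ is bounded. If $m\to\infty$, it is asymptotically normal and independent of $(Z,e\cdot G^\circ)$. It suffices to argue along subsequences, so we may assume that $(Z,\zeta)$ converges to a standard bivariate normal vector. Its correlation $\vartheta=\lim\beta\mu/\varsigma$ is at most $1/2$, and is bounded below by a positive constant depending only on $K$.

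By Lemma 1, $u_*-w_1$ tends in probability to $+\infty$ on $\{\zeta>-1\}$ and to $-\infty$ on $\{\zeta<-1\}$. In the range of (A.16), with probability tending to one,

$$A_w=M_w+\{1+o(1)\}\big(e^{w-w_1}1\{u_*\ge w\}+e^{w-w_2}\big).$$

Combine this with (A.15), (A.16) and the closeness given by Lemma 4. On $\{|Z|\le z_0\}$, the BH threshold for the tables is $w_1+O_P(1)$ when $\zeta>-1$, and $w_2+O_P(1)$ when $\zeta<-1$. The corresponding FDP is $\alpha\mathcal M(w_i,Z)+o_P(1)$.

**Step 4: the excess.** The functions $\mathcal M(w_i,\cdot)$ are uniformly bounded and equicontinuous on $[-z_0,z_0]$. In the limit we may therefore replace $1\{\zeta<-1\}$ by its conditional probability $\Phi\{(-1-\vartheta Z)/\sqrt{1-\vartheta^2}\}$. This gives

$$\mathrm{FDR}(\alpha)/\alpha\ge1+q_2-q_1-C\gamma^2-o(1),\qquad q_i=E\,\Phi\!\left(\frac{-1-\vartheta H_{w_i}}{\sqrt{1-\vartheta^2\rho^2}}\right).$$

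Since $H_{w_i}$ is symmetric, Taylor expansion yields

$$q_i=\Phi(-1)+\tfrac12\vartheta^2\phi(1)(EH_{w_i}^2-\rho^2)+O(\gamma^2).$$

Hence

$$q_2-q_1=\tfrac12\vartheta^2\phi(1)\,\gamma\,(1-r_1^2/r_2^2)+O(\gamma^2)+o(1).$$

By (A.14), the coefficient of $\gamma$ is bounded below by a positive constant depending only on $K$. A sufficiently small $\gamma$ completes the proof for sample quantile cells. Population quantile cells lead to the same Gaussian model in Lemma 4, so the conclusion holds for them as well. ∎

## References

[QC] Quantile correlation-based variable selection. Manuscript submitted to *J. Bus. Econ. Stat.*

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc.* B **57**, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **29**, 1165–1188.

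Cai, T. T. and Liu, W. (2016). Large-scale multiple testing of correlations. *J. Am. Statist. Assoc.* **111**, 229–240.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34**, 2061–2076.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–2819.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc.* B **70**, 849–911.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* **50**, 3091–3118.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **10**, 1257–1261.

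Huang, D., Li, R. and Wang, H. (2014). Feature screening for ultrahigh dimensional categorical data with applications. *J. Bus. Econ. Stat.* **32**, 237–244.

Krasnosel'skii, M. A. and Pokrovskii, A. V. (1989). *Systems with Hysteresis*. Springer.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *J. Am. Statist. Assoc.* **107**, 1129–1139.

Newman, C. M. and Wright, A. L. (1982). Associated random variables and martingale inequalities. *Z. Wahrsch. Verw. Gebiete* **59**, 361–371.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Statist. Soc.* B **66**, 187–205.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**, 423–439.

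Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Xie, J. and Li, R. (2018). False discovery rate control for high dimensional networks of quantile associations conditioning on covariates. *J. R. Statist. Soc.* B **80**, 1015–1034.
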